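# Learning the most concordant risk score in survival analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Assessing variable importance with the concordance index (C-index) requires learning the risk score that maximizes it. When survival curves cross, pairwise comparisons can form cycles, and this oracle score has no known closed form. We show that it can nevertheless be learned at a fast rate. Under a margin condition that allows cycles, any fitted survival curves with uniform error $\varepsilon$ can be converted into a score whose regret, relative to all measurable scores, is of order $\varepsilon^2+n^{-1/2}$, up to logarithms and the usual doubly-robust remainder for censoring. Maximizing the plug-in C-index can instead incur regret of order $\varepsilon$. For $\beta$-smooth models with $p$ covariates, the minimax regret is $n^{-2\beta/(2\beta+p)}+n^{-1/2}$ up to logarithms. When events are recorded at finitely many times, the regret is $o_P(n^{-1/2})$ at each fixed distribution under standard nuisance rates. This yields root-$n$ inference on C-index variable importance without a second-order optimality condition.

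## 1. Introduction

Intrinsic variable importance compares the best predictiveness attainable with and without a group of features (Williamson et al., 2023). Wolock, Gilbert, Simon and Carone (2023) developed this approach for right-censored outcomes. Their inference requires a learned prediction function whose predictiveness is within $o_P(n^{-1/2})$ of the optimum. For the area under the receiver operating characteristic curve (AUC) and for squared error, this follows from a closed-form oracle and a second-order condition, their Condition 9. For the C-index, they left open when an oracle exists and whether the second-order argument can be adapted.

The difficulty is that the relation "more likely to fail first" need not be transitive. Nowak-Vila, Elgui and Robin (2023) showed that the best ranking can then depend on the covariate distribution, and gave a procedure that remains consistent in this case. Other work assumes that one score orders every pair correctly. This holds for binary outcomes, where fast and minimax rates are known (Clémençon, Lugosi and Vayatis, 2008; Clémençon and Robbiano, 2011), and for ordinal outcomes under further restrictions (Clémençon, Robbiano and Vayatis, 2013; Uematsu and Lee, 2015).

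Another option is to restrict the scores. Clémençon and Achab (2017) obtain root-$n$ regret within a fixed Vapnik–Chervonenkis class, and Breum and Martinussen (2024) estimate the C-index of a linear score efficiently. Neither result controls the distance to the unrestricted optimum. To our knowledge, the best guarantee for that target without transitivity is linear in the error of the fitted survival curves. For $\beta$-smooth models it gives the rate $n^{-\beta/(2\beta+p)}$, which never reaches $n^{-1/2}$.

We determine how fast the unrestricted oracle can be learned. Our contributions are:

(i) a class of scores, built from arbitrary fitted survival curves, that approximates the optimal C-index to second order and whose complexity does not depend on $p$;

(ii) a regret bound for debiased maximization over this class, with a minimax lower bound that matches it up to logarithms;

(iii) inference on the oracle C-index that requires no transitivity, uniqueness or curvature assumption.

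Proofs are in the Appendices.

## 2. Problem setup

### 2.1. Data structure and notation

The covariate vector $X$ takes values in a Borel set $\mathcal X\subset\mathbb R^p$. The event time $T$ and censoring time $C$ are independent given $X$, and we observe copies of $Z=(X,T\wedge C,\mathbb 1\{T\le C\})$. The C-index with horizon $\tau$ does not distinguish event times beyond $\tau$, so from here on these are recoded as $\tau+1$. Let $F_x$ be the law of the recoded time given $X=x$. Primes on random variables denote independent copies.

For finite signed measures, define
$$
\omega(\mu,\nu)=\iint \operatorname{sgn}(t'-t)\,\mu(dt)\,\nu(dt'),\qquad \|\mu\|=\sup_{t\in\mathbb R}|\omega(\mu,e_t)|,
$$
where $e_t$ is the point mass at $t$. The norm $\|\mu\|$ is between one and three times the supremum norm of the distribution function of $\mu$. The form $\omega$ is antisymmetric, and $|\omega(\mu,\nu)|\le\|\mu\|\,|\nu|$, where $|\nu|$ is total variation. The net probability that an individual at $x$ fails before one at $x'$ is
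$$K(x,x')=\omega(F_x,F_{x'}).$$

### 2.2. Concordance and regret

A score $U$ is a real function of $X$ and, possibly, of independent auxiliary noise. With half credit for tied scores, its C-index is
$$
V(U)=\frac12+\frac{A(U)}{2D},\qquad A(U)=E\{K(X,X')\operatorname{sgn}(U-U')\},\qquad D=\operatorname{pr}(T\ne T')>0 .
$$
Replacing $U$ by its percentile rank, with ties broken at random, preserves $V$ and gives a uniform score. The convention on ties therefore does not affect $v_0=\sup_U V(U)$. The regret of $U$ is $R(U)=v_0-V(U)$.

### 2.3. A margin condition

Fast rates for ranking, as for classification (Audibert and Tsybakov, 2007), rely on a condition that limits near-ties.

**Condition 1.** There are measurable maps $\xi$ and $r$ on $\mathcal X$, with $r$ real-valued, such that $r(X)$ has conditional density at most $\kappa$ given $\xi(X)$, and
$$K(x,x')-K(y,x')\ge r(x)-r(y)\quad\text{for all }x'$$
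whenever $\xi(x)=\xi(y)$ and $r(x)\ge r(y)$.

Thus, within strata, there is one continuous direction in which risk increases. The learner need not know $\xi$, $r$ or $\kappa$.

**Example 1 (AUC).** With one event time and event probability $\eta(x)$, we have $K(x,x')=\eta(x)-\eta(x')$. Condition 1 says that $\eta(X)$ has a bounded density, as in Clémençon et al. (2008).

**Example 2 (one monotone covariate).** Suppose that $X_1$ has a bounded conditional density given the other covariates, and that $F_x(0,t]$ is nondecreasing in $x_1$ for each $t$. Suppose also that $\partial_1F_x(0,\tau]$ and $F_x\{\tau+1\}$ are bounded below by $c>0$. Since $\omega(F_x,e_t)=F_x(0,t)+F_x(0,t]-1$, Condition 1 holds with $r(x)=c^2x_1$ and $\xi(x)=x_{-1}$. The other covariates may produce arbitrary crossings.

**Example 3 (cycles).** Let $X$ be uniform on $[0,1]^p$, $p\ge2$, and take three event times and $\tau+1$. Put $a=1/20$, $r(x)=2a^2x_1$ and
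$$
F_x=\tfrac14(1,1,1,1)+r(x)(1,-1,1,-1)+a\cos(2\pi x_2)(1,-1,-1,1)+a\sin(2\pi x_2)(1,-3,3,-1).
$$
Direct calculation gives
$$K(x,x')=r(x)-r(x')+4a^2\sin\{2\pi(x_2-x_2')\}.\tag{1}$$
Condition 1 holds with $\xi(x)=x_{-1}$. Individuals with equal $x_1$ and $x_2=0,1/3,2/3$ form a cycle.

## 3. Characterizing and approximating the oracle

### 3.1. Existence

For a score $U$, define
$$\phi^U_x(u)=\tfrac12E\{K(x,X')\operatorname{sgn}(u-U')\}.$$
This is the payoff from placing $x$ at position $u$ in a population ordered by $U$.

**Theorem 1 (existence).** *Under Condition 1, $v_0$ is attained. Every optimal uniform score $U_0$ equals $f_0(X)$ almost surely, where $f_0(x)$ is the smallest maximizer of $\phi^{U_0}_x$ on $[0,1]$. For every score $U$ with values in $[0,1]$,*
$$
(E|U-U_0|)^2\le 8\kappa\,E\{\phi_X^{U_0}(U_0)-\phi_X^{U_0}(U)\}.\tag{2}
$$

We call any such $f_0$ an oracle. Inequality (2) concerns moving individuals while the rest of the ranking stays fixed. It does not say that $V$ is curved at its maximum, and Example 3 has more than one oracle.

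### 3.2. Insertion scores

Let $F_{n,x}$, $x\in\mathcal X$, be fitted probability measures supported on a common grid $\mathcal T$ of at most $n+1$ times. We call them the pilot, and write
$$\varepsilon=\sup_x\|F_{n,x}-F_x\|.$$
Let $\mathcal G$ be their closed convex hull, and let $\mathcal U_n=\{1/n,\dots,1\}$. Give each individual an independent jitter $W$, uniform on $[-1,1]$, and fix $\lambda\in[n^{-1/3},1]$.

**Definition 1.** For $\theta=(\gamma,b)\in\mathcal G^n\times[-2,2]^n$, put
$$
S_\theta(j/n;x,\alpha)=\frac1n\sum_{i\le j}\{\omega(F_{n,x},\gamma_i)-b_i+\alpha\}.
$$
The *insertion score* $f_\theta(x,w)$ is the smallest maximizer of $u\mapsto S_\theta(u;x,\lambda w)$ on $\mathcal U_n$.

The parameter is an ordered panel of reference survival curves with offsets. A new individual is scored by the best place to insert their fitted curve in the panel.

**Theorem 2 (second-order approximation).** *Under Condition 1, for every pilot and every oracle $f_0$ there is an insertion score $f^\circ$, uniformly distributed on $\mathcal U_n$, such that*
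$$
E|f^\circ-f_0|\lesssim\varepsilon+\lambda,\qquad A(f_0)-A(f^\circ)\lesssim(\varepsilon+\lambda)^2 .
$$
*The constants depend only on $\kappa$.*

The pilot need not be smooth or satisfy Condition 1. The main obstacle is that misplaced individuals interact with one another, and (2) does not control this interaction. We therefore choose the panel as a saddle point, in the spirit of Wald's complete class theorem. Under the pilot, the resulting score does at least as well as the discretized oracle against every panel, including the one that it generates itself.

## 4. Estimation and inference

### 4.1. Overview

We handle censoring through a pseudo-outcome $\Xi=\Xi(Z)$, a signed measure that stands in for $e_T$. Its bias is
$$\rho=E\|E(\Xi\mid X)-F_X\|.$$

**Condition 2.** The pilot and the map $\Xi$ are constructed independently of $Z_1,\dots,Z_n$, and $|\Xi|\le M$ for a constant $M$.

Inverse weighting with a known censoring law gives $\rho=0$. In general we use the one-step pseudo-outcome $\pi_{S_n,G_n}$ of Wolock et al. (2023), with its remaining mass placed at $\tau+1$. It is bounded in total variation when the fitted event and censoring survival functions $S_n$ and $G_n$ are bounded away from zero. Its conditional bias at $t$ is the doubly-robust remainder computed in the proof of their Lemma 2,
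$$
-S_n(t\mid x)\int_0^t\frac{S_0(u^-\mid x)}{S_n(u\mid x)}\left\{\frac{G_0(u\mid x)}{G_n(u\mid x)}-1\right\}(L_n-L_0)(du\mid x).
$$
Here $L$ denotes the event cumulative hazard and the subscript $0$ denotes the truth.

**Step 1.** Obtain the pilot and $\Xi$ from a separate sample, using any learning method.

**Step 2.** For each insertion score $f$, write $f_i=f(X_i,W_i)$ and
$$A_n(f)=n^{-2}\sum_{i,j}\omega(\Xi_i,\Xi_j)\operatorname{sgn}(f_i-f_j).$$
Call $f$ *balanced* if the empirical distribution function of the $f_i$ is within $2n^{-1/4}$ of the uniform one.

**Step 3.** Let $f_n$ maximize $A_n$ over balanced insertion scores. If there are none, choose any insertion score.

The jitter can be removed by drawing one value of $W$ per cell of a fine partition of $\mathcal X$. This changes the expected value of $A(f_n)$ by at most twice the probability that $X$ and $X'$ share a cell.

### 4.2. Regret

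We speak of *discrete time* when $\mathcal T$ is a fixed finite set that also supports $F_x$ and $\Xi$. An example is diagnosis at scheduled visits.

**Theorem 3 (fast learning).** *Suppose that Conditions 1 and 2 hold.*

*(a) With $\lambda=n^{-1/4}$, conditionally on Step 1,*
$$E\{R(f_n)\}\lesssim\varepsilon^2+\rho+n^{-1/2}\log^4n .$$
*The constant depends only on $\kappa$, $M$ and $D$.*

*(b) In discrete time, the factor $\log^4n$ can be omitted, with a constant that also depends on $|\mathcal T|$.*

*(c) In discrete time, fix the distribution and suppose that $\lambda=o(n^{-1/4})$, $\varepsilon=O_P(\lambda)$ and $\rho=o_P(n^{-1/2})$. Then $R(f_n)=o_P(n^{-1/2})$.*

Parts (a) and (b) require no knowledge of $\varepsilon$. Maximizing a debiased criterion is standard in policy learning (Athey and Wager, 2021), and part (c) uses an equicontinuity argument as in Luedtke and Chambaz (2020). Those papers compete with a prespecified class. The new ingredients here are Theorem 2 and the entropy bounds of Appendix 2, which allow us to compete with every score.

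### 4.3. Minimax optimality

Fix $p\ge2$, $\beta\ge1$ and a sufficiently large $L$. Let $\mathcal P$ consist of the laws of $(X,T)$ such that:

- $X$ has density between $1/L$ and $L$ on $[0,1]^p$;
- each map $x\mapsto F_x(0,t]$ has $\beta$-Hölder norm at most $L$;
- $D\ge1/L$, and Condition 1 holds with $\kappa\le L$.

To isolate the ranking problem, take the censoring law to be known, with $\operatorname{pr}(C>\tau\mid X)\ge1/L$.

**Theorem 4 (minimax regret).** *With the infimum over all learners based on $n$ observations,*
$$
n^{-\frac{2\beta}{2\beta+p}}+n^{-1/2}\ \lesssim\ \inf_{\hat f}\sup_{\mathcal P}E\{R(\hat f)\}\ \lesssim\ \left(\frac{\log n}{n}\right)^{\frac{2\beta}{2\beta+p}}+n^{-1/2}\log^4n .
$$
*If event times in $(0,\tau]$ are restricted to a fixed finite set of at least three points, the lower bound persists and the factor $\log^4n$ can be omitted. The minimax regret is then of exact order $n^{-1/2}$ when $\beta>p/2$.*

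The term $n^{-1/2}$ arises from cycles. Its lower bound holds even in a one-parameter model, in which two distant rankings are almost equally good. The same model shows why the criterion must be debiased.

**Proposition 1 (plug-in maximization).** *There is $c>0$ such that, for all small $\varepsilon$, some law in $\mathcal P$ and some pilot with error $\varepsilon$ have the following property. Every score that maximizes the C-index computed from the pilot and the true covariate law has regret at least $c\varepsilon$.*

### 4.4. Inference on predictiveness and variable importance

Evaluate $f_n$ on $m$ further observations. Let $a_i$ and $d_i$ be the averages over $j\le m$ of
$$
\omega(\Xi_i,\Xi_j)\operatorname{sgn}(f_{n,i}-f_{n,j})\quad\text{and}\quad\iint\mathbb 1\{t\ne t'\}\,\Xi_i(dt)\,\Xi_j(dt'),
$$
respectively. With $A_m$ and $D_m$ their means over $i$, put
$$
v_m=\frac12+\frac{A_m}{2D_m},\qquad \sigma_m^2=\frac1m\sum_{i\le m}\left(\frac{a_i-A_md_i/D_m}{D_m}\right)^2 .
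$$
With the one-step pseudo-outcome, $v_m$ is the estimator of Wolock et al. (2023), with half credit for ties.

**Theorem 5 (inference).** *Suppose that Conditions 1 and 2 hold, $m\to\infty$ and $1/\sigma_m=O_P(1)$. Then $m^{1/2}(v_m-v_0)/\sigma_m$ is asymptotically standard normal in each of these cases:*

*(a) $\lambda=n^{-1/4}$, $\varepsilon^2+\rho=O_P(n^{-1/2})$ and $m=o(n/\log^8n)$;*

*(b) the assumptions of Theorem 3(c) hold and $m=O(n)$.*

*In case (b), suppose further that the oracle is unique, and that $E|\Xi-\Xi_0|=o_P(1)$, where $\Xi_0$ is the one-step pseudo-outcome at the true nuisances. Then the cross-fitted estimator with a fixed number of folds is asymptotically linear and nonparametric efficient.*

For the importance of $X_s$, apply the procedure again with $X_{-s}$ in place of $X$, assuming the same conditions for the reduced problem. The pseudo-outcome should still use all of $X$; by Jensen's inequality, $\rho$ does not increase. Separate evaluation samples for the two problems give an interval that remains valid at zero importance, as in Wolock et al. (2023).

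## 5. Concluding remarks

The second-order argument for the C-index can be recovered by measuring error in the survival curves and learning the map from curves to ranks. In the worst case, cycles add $n^{-1/2}$ to the regret, up to logarithms.

Some questions remain open. We do not know whether a logarithmic factor is necessary in continuous time, where our intervals are wider than $n^{-1/2}$ by a power of $\log n$. The exponent in Lemma 3 deteriorates quickly with the number of event times, so the improvement in discrete time is asymptotic. Finally, Step 3 is a nonconvex problem, and we give no guarantee on computation.

## Appendix 1. Existence and approximation

Call $g$ *steep* if $g(x)-g(y)\ge r(x)-r(y)$ whenever $\xi(x)=\xi(y)$ and $r(x)\ge r(y)$. Each $K(\cdot,x')$ is steep. Steepness is preserved by averages, infima, suprema and the addition of constants. Within a stratum, the $r$-values of the points with $|g|\le\alpha$ lie in an interval of length $2\alpha$. Hence
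$$\operatorname{pr}\{|g(X)|\le\alpha\}\le2\kappa\alpha\quad\text{for steep }g.\tag{3}$$

**Lemma 1.** *Let $\phi$ be Lipschitz on a compact set $\mathcal U\subset[0,1]$, and let $u_\alpha$ be the smallest maximizer of $\phi(u)+\alpha u$. For real $u\in[\min\mathcal U,\max\mathcal U)$, put*
$$
g(u)=\inf_{v\le u}\,\sup_{v'>u}\frac{\phi(v')-\phi(v)}{v'-v},\qquad v,v'\in\mathcal U .
$$
*Then $u_\alpha>u$ if $g(u)+\alpha>0$, and $u_\alpha\le u$ if $g(u)+\alpha<0$. For finite $\mathcal U$, the first implication is an equivalence. For $\alpha>0$ and $v\in\mathcal U$,*
$$|v-u_0|\le\{\phi(u_0)-\phi(v)\}/\alpha+\operatorname{Leb}\{u:|g(u)|\le\alpha\}.\tag{4}$$

The function $g$ is the min–max slope familiar from isotonic regression.

*Proof.* If $g(u)+\alpha>0$, each $v\le u$ is beaten by some $v'>u$. If $g(u)+\alpha<0$, some $v\le u$ beats every $v'>u$. For finite $\mathcal U$ the extrema are attained, which gives the equivalence.

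From $\phi(v)+\alpha v\le\phi(u_0)+\alpha u_\alpha$ and its analogue for $-\alpha$, the point $v$ is within $\{\phi(u_0)-\phi(v)\}/\alpha$ of $[u_{-\alpha},u_\alpha]$. This interval contains $u_0$, and $|g|\le\alpha$ on its interior. ∎

***Proof of Theorem 1.*** Let $\Pi$ be the weakly compact set of laws of $(X,U)$ with the given law of $X$ and with $U$ uniform. For bounded measurable $k$, the map
$$\pi\mapsto E\{k(X,X')\operatorname{sgn}(U-U')\}$$
is continuous on $\Pi$. Indeed, the laws of $(X,X')$ and $(U,U')$ are fixed, so both factors can be approximated in $L_1$ by bounded continuous functions, uniformly over $\Pi$. Thus a maximizer $U_0$ of $A$ exists.

Antisymmetry gives, for any two scores,
$$A(U)=2E\phi^U_X(U),\qquad E\phi^{U}_X(\tilde U)=E\phi^{\tilde U}_X(U).\tag{5}$$
Let $f_0(x)$ be the smallest maximizer of $\phi_x^{U_0}$. Use $f_0(X)$ with probability $s$ and $U_0$ otherwise. Differentiating $A$ at $s=0$ yields
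$$E\{\phi^{U_0}_X(f_0(X))-\phi^{U_0}_X(U_0)\}\le0.$$

The difference quotients of $\phi^{U_0}_x$ are $E\{K(x,X')\mid v<U_0'<v'\}$, so the function $g(u)$ of Lemma 1 is steep in $x$. By (3) and (4),
$$
E|U-f_0(X)|\le\alpha^{-1}E\{\phi_X^{U_0}(f_0(X))-\phi_X^{U_0}(U)\}+2\kappa\alpha .
$$
Taking $U=U_0$ and letting $\alpha\to0$ shows that $U_0=f_0(X)$. Optimizing over $\alpha$ gives (2). ∎

***Proof of Theorem 2.*** Put $U_0=f_0(X)$ and $U_1=\lceil nU_0\rceil/n$. For $U$ uniform on $\mathcal U_n$ and jointly distributed with $(X,W)$, and for $\gamma\in\mathcal G^n$, define
$$
\mathcal L(U,\gamma)=E\{S_{(\gamma,0)}(U;X,\lambda W)-S_{(\gamma,0)}(U_1;X,\lambda W)\}.
$$
This is affine in $\gamma$. It is also affine in the finitely many moments $E[(F_{n,X},W)\mathbb 1\{U=u\}]$, which range over a compact convex set. The minimax theorem gives a saddle point $(U,\gamma^*)$, with $U$ maximizing and $\gamma^*$ minimizing. In particular,
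$$\mathcal L(U,\gamma)\ge\mathcal L(U,\gamma^*)\ge\mathcal L(U_1,\gamma^*)=0\quad\text{for all }\gamma\in\mathcal G^n.\tag{6}$$

The coupling $U$ solves an optimal transport problem with reward $S_{(\gamma^*,0)}$ and a finite target. By Kantorovich duality, there are offsets $b_i$ such that $U$ maximizes $S_{(\gamma^*,b)}(\cdot\,;X,\lambda W)$ almost surely. We may take $b_1=0$. Since both $(i-1)/n$ and $i/n$ occur as maximizers, $|b_i|\le1+\lambda\le2$ for $i\ge2$. Ties have probability zero because $W$ is continuous. Hence $U$ is an insertion score, which we take as $f^\circ$.

Put $e=2\varepsilon+\lambda$ and $d=E|U-U_1|$. For $\tilde U\in\{U_0,U_1,U\}$ and $j\ge2$,
$$
\phi_x^{\tilde U}(j/n)-\phi_x^{\tilde U}\{(j-1)/n\}=n^{-1}E\{K(x,X')\mid (j-1)/n\le\tilde U'\le j/n\}.
$$
Let $\gamma_j\in\mathcal G$ be the mean of $F_{n,X'}$ on the same conditioning event. The increments of $S_{(\gamma,0)}(\cdot\,;x,\lambda w)$ then differ from those of $\phi_x^{\tilde U}$ by at most $e/n$. Therefore (6) gives
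$$E\{\phi_X^{\tilde U}(U)-\phi_X^{\tilde U}(U_1)\}\ge-ed.\tag{7}$$

Take $\tilde U=U_0$. Since $\phi_x^{U_0}$ is 1-Lipschitz, (2) yields
$$(d-1/n)_+^2\le8\kappa(ed+1/n).$$
As $1/n\le e^2$, we obtain $d\lesssim e$. Next, add (7) for $\tilde U=U$ and $\tilde U=U_1$. By (5),
$$A(U)-A(U_1)\ge-4ed.$$
Finally, $A(U_1)\ge A(U_0)-1/n$, because rounding affects only pairs in the same level. ∎

## Appendix 2. Complexity of insertion scores

We condition on Step 1 and write $B=1+\varepsilon/\lambda$ and $\ell=1+\lceil\log_2n\rceil$. Note that $B\lesssim n^{1/3}$. Entropy means the logarithm of a covering or bracketing number.

Let $g_\theta(u,x)$ be the function of Lemma 1 for $S_\theta(\cdot\,;x,0)$. For $1/n\le u<1$,
$$\{f_\theta>u\}=\{g_\theta(u,X)+\lambda W>0\}.\tag{8}$$

**Lemma 2.** *For every $\theta$, $u$ and $\alpha>0$, $\operatorname{pr}\{|g_\theta(u,X)+\lambda W|\le\alpha\}\le4\kappa B\alpha$.*

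*Proof.* If each $\gamma_i$ is a finite mixture of pilot curves, then $g_\theta(u,\cdot)$ is within $2\varepsilon$ of a steep function. By (3), and a limit for general $\gamma_i$,
$$\operatorname{pr}\{|g_\theta(u,X)|\le\lambda+\alpha\}\le2\kappa(2\varepsilon+\lambda+\alpha).$$
The event in the lemma is contained in this one and has probability at most $\min(1,\alpha/\lambda)$ given $X$. Multiplying the two bounds gives the claim. ∎

A path of unit length can be approximated within $\delta$ by $O(1/\delta)$ points. In fixed dimension, its convex hull needs polynomially fewer. This is the source of the improvement in discrete time.

**Lemma 3.** *For each $k$ there is $q\in(0,1)$ with the following property. If $y_1,y_2,\dots$ is a finite sequence in $\mathbb R^k$ with $\sum_i|y_{i+1}-y_i|\le1$, and $0<\delta<1$, then some index set $I$ of size $O_k(\delta^{q-1})$ satisfies*
$$\max_i\langle z,y_i\rangle\le\max_{i\in I}\langle z,y_i\rangle+\delta\quad\text{for all }|z|\le1 .$$

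*Proof.* Start with any $z$ and a maximizer for it. While some $z$ violates the inequality, add a maximizer for that $z$. Relabel the selected pairs $(z_i,y_i)$, $i\le N$, in path order, and divide the $y_i$ by $\delta$. Then $G_{ij}=\langle z_i,y_i-y_j\rangle$ satisfies $G_{ij}\ge0$ and $G_{ij}+G_{ji}\ge1$ for $i\ne j$.

We prove the following claim by induction on $d\le k$, with $\zeta_d=8^{-d-1}$. Suppose that:

- the $z_i$ lie in the unit ball and in an affine subspace of dimension $d$;
- $G_{ij}\ge-\zeta_d$ and $G_{ij}+G_{ji}\ge1$ for $i\ne j$;
- the path has length at most $\Lambda N$, where $\Lambda\ge2$.

Then $N\le\Lambda^{C_d}$, where $C_d$ depends only on $k$ and $d$.

For $d=0$, we have $G_{ij}+G_{ji}=\langle z_i-z_j,y_i-y_j\rangle=0$, so $N=1$.

Let $d\ge1$, $N\ge4$ and $\zeta=\zeta_d$. At least $N/2$ of the steps $y_{i+1}-y_i$ have length at most $4\Lambda$. Cover the ball of that radius by balls of radius $\zeta/2$ centred in it. Retain the indices whose steps lie in the most populated ball, with centre $y$. For these indices,
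$$\langle z_{i+1}-z_i,y\rangle\ge1-\zeta.$$
Thus $[\langle z_i,y\rangle,\langle z_{i+1},y\rangle]\subset[-4\Lambda,4\Lambda]$ contains a multiple of $1/2$. Retain the indices sharing the most frequent multiple $c$, and choose $t_i\in[0,1]$ such that
$$\tilde z_i=(1-t_i)z_i+t_iz_{i+1}\quad\text{satisfies}\quad\langle\tilde z_i,y\rangle=c.$$
After discarding at most half of the indices, either all $t_i\le1/2$ or all $t_i\ge1/2$. There remain $\tilde N\ge N\Lambda^{-C}$ indices, with $C$ depending only on $k$. The $\tilde z_i$ lie in an affine subspace of dimension $d-1$.

For retained $i\ne j$, the two steps differ by at most $\zeta$, so
$$
\tilde G_{ij}:=\langle\tilde z_i,y_i-y_j\rangle\ge(1-t_i)G_{ij}+t_iG_{i+1,j+1}-\zeta\ge-2\zeta .
$$
If all $t_i\le1/2$, then $\tilde G_{ij}+2\zeta\ge(G_{ij}+\zeta)/2$. Otherwise the same holds with $G_{i+1,j+1}$. In either case,
$$\tilde G_{ij}+\tilde G_{ji}\ge1/2-3\zeta\ge1/4.$$
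Multiply the retained $y_i$ by four. The hypotheses now hold for $d-1$, with $4\Lambda^{C+1}$ in place of $\Lambda$. Hence $N\le\Lambda^C(4\Lambda^{C+1})^{C_{d-1}}$, which proves the claim.

Apply it with $d=k$ and $\Lambda=\max\{2,1/(\delta N)\}$. This gives $N=O_k(\delta^{-C_k/(1+C_k)})$. ∎

**Lemma 4.** *Fix $u\in\mathcal U_n$ and a nonempty set $I\subset\mathcal U_n\cap[u-h,u+h]$. As $\theta$ varies, the functions*
$$
(x,\alpha)\mapsto h^{-1}\max_{v\in I}\{S_\theta(v;x,\alpha)-S_\theta(u;x,\alpha)\},\qquad|\alpha|\le4,
$$
*have supremum-norm entropy $O\{\mathcal H(\delta)\}$ at radius $\delta\le1$. Here $\mathcal H(\delta)=\ell^3/\delta$ in general, and $\mathcal H(\delta)=\delta^{q-1}$ in discrete time, for some $q\in(0,1)$.*

*Proof.* Consider each side of $u$ separately. Every partial sum of the measures $\gamma_i/(nh)$ starting at $u$ is a sum over at most $\ell$ dyadic intervals of indices. Round the distribution function of each dyadic sum down to a multiple of $\delta/\ell$. This determines all partial sums within $O(\delta)$ in $\|\cdot\|$.

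At each of the at most $\ell$ dyadic scales, the total mass is at most one. The rounded functions at that scale are therefore specified by at most $\ell/\delta$ pairs consisting of an interval and a grid time. There are at most $n(n+1)$ possible pairs, so the entropy is $O(\ell^3/\delta)$. The partial sums of the offsets form a Lipschitz function and contribute $O(1/\delta)$.

In discrete time, the function is $\max_{v\in I}\langle z,y_v\rangle$ with $z=(F_{n,x},\alpha)$ in a bounded subset of $\mathbb R^{|\mathcal T|+1}$. The offsets are absorbed because the coordinates of $F_{n,x}$ sum to one. The $y_v$ lie on a path of bounded length through the origin. Apply Lemma 3 and round the retained points to a $\delta$-grid. The entropy is $O\{\delta^{q-1}\log(2/\delta)\}$, and decreasing $q$ absorbs the logarithm. ∎

**Lemma 5.** *The indicators $\mathbb 1\{f_\theta\in J\}$, over all $\theta$ and all intervals $J$, have $L_1$ bracketing entropy $O\{\ell B\mathcal H(\delta)\}$. The same holds for the functions $\mathbb 1\{f_\theta\in J\}\,\omega(\Xi,e_t)$, with $t$ also varying.*

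*Proof.* Fix $u\in\mathcal U_n$ with $u<1$. Partition the other levels into the blocks $(u+h/2,u+h]$ and $[u-h,u-h/2)$, for $h=1/n,2/n,4/n,\dots$. There are $O(\ell)$ blocks. Suppose that the functions in Lemma 4 for $\theta$ and $\theta'$ differ by at most $\delta/2$ on every block.

Increasing $\alpha$ by $\delta$ raises each such function on the right by at least $\delta/2$, and lowers each one on the left by at least $\delta/2$. Thus, if the maximum over $v>u$ exceeds that over $v\le u$ at $(\theta,\alpha)$, the same is true at $(\theta',\alpha+\delta)$. Since $|g_\theta|\le3$, Lemma 1 and symmetry give
$$\sup_x|g_\theta(u,x)-g_{\theta'}(u,x)|\le\delta.$$

By (8) and Lemma 2, the sets $\{f_\theta>u\}$ are covered by brackets of size $4\kappa B\delta$, with entropy $O\{\ell\mathcal H(\delta)\}$. Varying $u$ adds $\log n$, and general intervals follow by taking differences. Rescaling $\delta$ gives the first claim.

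For the second, $\omega(\Xi,e_t)$ is the difference of two bounded functions that are nondecreasing in $t$. Each has $L_1$ bracketing number $O(1/\delta)$. ∎

**Lemma 6.** *In discrete time, let $\mathcal D$ consist of the functions $\omega\{\Xi,\Gamma(f_\theta)\}$, where $\Gamma:[0,1]\to\mathbb R^{\mathcal T}$ has supremum norm and Lipschitz constant $O(M)$. Its $L_2$ bracketing integral up to radius $\sigma\le1$ is $O(B^{1/2}\sigma^{q/4})$.*

*Proof.* Partition $\mathcal U_n$ into $O(1/s)$ blocks $I$ of length at most $s\le1/2$. The value of $S_\theta$ at the first level of a block is a bounded linear function in fixed dimension. Together with Lemma 4, this shows that specifying every $\max_I S_\theta$ within $s^2$ requires entropy $O(s^{q-2})$.

Suppose that all block maxima for $\theta$ and $\theta'$ agree within $s^2$. The block containing $f_{\theta'}$ then contains a level at which $S_\theta$ is within $2s^2$ of its maximum. Hence $|f_{\theta'}-f_\theta|\le s+Y_\theta$, where $Y_\theta$ is the largest distance from $f_\theta$ to such a level.

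Apply (4) with $\alpha=2s^2/t$, followed by Lemma 2. This gives $E(Y_\theta-t)_+\lesssim Bs^2/t$, and therefore
$$
E(Y_\theta-s)_+^2=2\int_s^1E(Y_\theta-t)_+\,dt\lesssim Bs^2\log(1/s).
$$
Approximating $\Gamma$ within $s$ adds entropy $O(1/s)$. We obtain brackets of $L_2$ size $O[s\{B\log(1/s)\}^{1/2}]$ and entropy $O(s^{q-2})$. The entropy at radius $t\le1$ is thus $O(Bt^{q/2-2})$. Integrating its square root proves the claim. ∎

## Appendix 3. Regret and inference

We write $\mathbb P_n$ and $P$ for the empirical and population laws of $(Z,W)$, and use outer expectations where needed.

We use the following standard chaining bound. Suppose that a uniformly bounded class has $P|h|\le\delta_0$ and $L_1$ bracketing entropy at most $N(\delta)$, where $N\ge1$ is nonincreasing. With $\delta_j=2^{-j}\delta_0$, for every $k$,
$$
E\sup_h|(\mathbb P_n-P)h|\lesssim\delta_k+\sum_{j=0}^k\left[\left\{\frac{\delta_jN(\delta_j)}n\right\}^{1/2}+\frac{N(\delta_j)}n\right].\tag{9}
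$$
To obtain it, chain through the lower bracket endpoints and bound the last remainder by the bracket width. Then apply Bernstein's maximal inequality (van der Vaart, 1998, Lemma 19.33) to each finite set of links and to the widths.

***Proof of Theorem 3.*** *Part (a).* Let $\Delta_n$ be the supremum of $|(\mathbb P_n-P)h|$ over both classes in Lemma 5. Using (9) with $\delta_k\asymp\ell^2(B/n)^{1/2}$ gives
$$E\Delta_n\lesssim\ell^3(B/n)^{1/2}\lesssim\ell^3n^{-1/3}.$$
Put $\eta_n=n^{-1/4}$. By the bounded differences inequality, the event $\mathcal E=\{\Delta_n\le\eta_n\}$ fails with probability $O(1/n)$. On $\mathcal E$, every score $f^\circ$ from Theorem 2 is balanced. Moreover, the population distribution function of every balanced score is within $3\eta_n$ of uniform.

For an insertion score $f$, define the measure-valued functions
$$H_f(u)=P\{\Xi\operatorname{sgn}(u-f)\},\qquad H_{n,f}(u)=\mathbb P_n\{\Xi\operatorname{sgn}(u-f)\},$$
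and let $\bar A(f)=P\,\omega\{\Xi,H_f(f)\}$. Bilinearity gives $|\bar A(f)-A(f)|\le(M+1)\rho$. Antisymmetry gives
$$
\begin{aligned}
A_n(f)-\bar A(f)&=(\mathbb P_n+P)\,\omega\{\Xi,(H_{n,f}-H_f)(f)\}\\
&=(\mathbb P_n-P)\,\omega\{\Xi,(H_{n,f}+H_f)(f)\}.
\end{aligned}\tag{10}
$$
The first expression is $O(\Delta_n)$ uniformly in $f$. On $\mathcal E$ we have $A_n(f_n)\ge A_n(f^\circ)$, so Theorem 2 gives
$$
R(f_n)\lesssim(\varepsilon+\lambda)^2+\rho+|(A_n-\bar A)(f_n)-(A_n-\bar A)(f^\circ)|.\tag{11}
$$
For $\lambda=n^{-1/4}$, Young's inequality gives
$$\ell^3(B/n)^{1/2}\le\ell^3n^{-1/2}+\varepsilon^{1/2}\ell^3n^{-3/8}\lesssim\varepsilon^2+\ell^4n^{-1/2}.$$
This proves (a).

*Part (b).* All norms on $\mathbb R^{\mathcal T}$ are equivalent. Let $\Delta_n^*$ be the supremum defining $\Delta_n$, restricted to pairs $(f,J)$ with $\operatorname{pr}(f\in J)\le7\eta_n$. Apply (9) with $\delta_0\asymp\eta_n$ and $\delta_k\asymp(\ell B/n)^{1/(2-q)}$. Uniformly over pilots,
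$$
E\Delta_n^*\lesssim(\ell B/n)^{1/2}\eta_n^{q/2}+(\ell B/n)^{1/(2-q)}=o\{(B/n)^{1/2}\}.\tag{12}
$$

Work on $\mathcal E$ and let $f$ be balanced. Divide $[0,1]$ into cells of length between $\eta_n/2$ and $\eta_n$. Each closed cell has probability at most $7\eta_n$ under $f$. The linear interpolant $\Gamma_f$ of $H_f$ at the cell endpoints is therefore $O(M)$-Lipschitz and within $O(\eta_n)$ of $H_f$. It follows that
$$Q_f=H_{n,f}+H_f-2\Gamma_f$$
has supremum norm $O(\eta_n)$ and total variation $O(1)$ in $u$.

Summation by parts within each of the $O(1/\eta_n)$ cells gives
$$
|(\mathbb P_n-P)\,\omega\{\Xi,Q_f(f)\}|\lesssim\{\eta_n^{-1}\sup_u|Q_f(u)|+\operatorname{TV}(Q_f)\}\Delta_n^*\lesssim\Delta_n^* .
$$
By the second expression in (10), uniformly over balanced $f$,
$$
A_n(f)-\bar A(f)=2(\mathbb P_n-P)h_f+O(\Delta_n^*),\qquad h_f=\omega\{\Xi,\Gamma_f(f)\}\in\mathcal D.\tag{13}
$$
The expected supremum of $n^{1/2}|\mathbb P_n-P|$ over a bounded class is at most a constant times its bracketing integral (van der Vaart, 1998, Corollary 19.35). By Lemma 6, this is $O(B^{1/2})$ for $\mathcal D$. Combining (11)–(13) and applying Young's inequality as before proves (b).

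*Part (c).* Now $B=O_P(1)$, and the preceding bounds show that $R(f_n)=o_P(1)$.

Every maximizing sequence in $\Pi$ has a subsequence converging to the law of $(X,f_0(X))$ for some oracle $f_0$. Along this subsequence, $E|U-f_0(X)|\to0$, since $f_0$ can be approximated in $L_1$ by continuous functions. Hence the $L_1$ distance from a uniform score to the set of oracles tends to zero with its regret.

On $\mathcal E$, the score $f_n$ is within $3\eta_n$ of its percentile rank. It is therefore within $o_P(1)$ of some oracle, which may depend on the data. Take $f^\circ$ from Theorem 2 for that oracle, so that $P|f_n-f^\circ|=o_P(1)$. Since $f^\circ$ is uniform on $\mathcal U_n$, we also have $\sup_u|H_{f_n}(u)-H_{f^\circ}(u)|=o_P(1)$. Consequently,
$$P(h_{f_n}-h_{f^\circ})^2=o_P(1).$$

For a bounded class of $L_2$ radius $\sigma$ and bracketing integral $J$, the expected supremum of $n^{1/2}|\mathbb P_n-P|$ is $O\{J+J^2/(\sigma^2n^{1/2})\}$ (van der Vaart, 1998, Lemma 19.36). Apply this to differences from $\mathcal D$, using Lemma 6, and let $n\to\infty$ and then $\sigma\to0$. We obtain
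$$(\mathbb P_n-P)(h_{f_n}-h_{f^\circ})=o_P(n^{-1/2}).$$
Together with (11)–(13), this proves (c). ∎

***Proof of Theorem 5.*** Given the training data, $A_m$ and $D_m$ are V-statistics with uniformly bounded kernels. Let $a$ and $d$ be their one-observation projections, with means $\bar A=A(f_n)+O(\rho)$ and $\bar D=D+O(\rho)$. The Hoeffding decomposition and the delta method give
$$
v_m-v_0=\mathbb P_m\psi_n-R(f_n)+O_P(\rho+1/m),\qquad\psi_n=(a-\bar A d/\bar D)/\bar D .
$$
The functions $\psi_n$ are centred and, with probability tending to one, uniformly bounded. Also $\sigma_m^2-P\psi_n^2=o_P(1)$, by the law of large numbers for bounded V-statistics. In both cases, Theorem 3 gives $m^{1/2}\{R(f_n)+\rho\}=o_P(1)$. The conditional Lindeberg theorem proves normality.

If the oracle is unique, the proof of Theorem 3(c) shows that $P|f_n-f_0|=o_P(1)$. Since $f_0(X)$ is continuous and $\Xi\to\Xi_0$, the function $\psi_n$ converges in $L_2$ to its value $\psi_0$ at $(f_0,\Xi_0)$. Averaging over folds gives asymptotic linearity with influence function $\psi_0$. This is the efficient influence function of the C-index of the fixed score $f_0$ (Wolock et al., 2023, proof of Theorem 2).

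It remains to show that $v_0$ has the same pathwise derivative. Tilt the law of $(X,T)$ by $1+sh$, with $h$ bounded and centred. Uniformly on $\Pi$, the C-index is $V(\pi)+s\dot V(\pi)+O(s^2)$, and $\dot V$ is continuous by the proof of Theorem 1. Compactness and uniqueness imply that the maximum is $v_0+s\dot V(f_0)+o(s)$. Changes in the censoring law affect neither parameter. ∎

## Appendix 4. Minimax bounds

***Proof of Theorem 4 and Proposition 1.*** *Upper bound.* Split the sample in half and use the inverse-weighted pseudo-outcome, for which $|\Xi|\le L$ and $\rho=0$. On the first half, regress $\Xi(0,t]$ on $X$ by piecewise polynomials on cubes of side about $(\log n/n)^{1/(2\beta+p)}$.

The usual supremum-norm bound for this regression (Stone, 1982) holds simultaneously in $t$. Indeed, the responses are bounded and monotone in $t$, so Bernstein's inequality need only be applied to polynomially many bracket endpoints per cube. Taking running maxima in $t$ and clipping to $[0,1]$ does not increase the error. We obtain a pilot supported on the observed event times and $\tau+1$, with
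$$E\varepsilon^2\lesssim(\log n/n)^{2\beta/(2\beta+p)}.$$
Now apply Theorem 3(a) or (b).

For the lower bounds we may give the learner the uncensored data. Both constructions use at most three event times. Spreading these times over disjoint intervals leaves $K$ unchanged, so the bounds also hold for continuous event times.

*The term $n^{-1/2}$.* Consider Example 3. The kernel (1) and the covariate law are invariant under rotations of $x_2$ modulo one. A unique oracle would therefore not depend on $x_2$, and would have
$$A(f_0)\le2a^2E|X_1-X_1'|=2a^2/3.$$
However, the score $x_2$ has $A=4a^2/\pi>2a^2/3$. Thus there are two distinct oracles $f_+$ and $f_-$. Choose a polynomial $g$ with $c_0=E\{g(X)(f_+-f_-)(X)\}>0$.

Replace $r$ by $r\pm sg$. For small $s$, both laws belong to $\mathcal P$, and (1) remains valid. For every uniform score $U$,
$$A_\pm(U)=A(U)\pm2sE\{g(X)(2U-1)\}.$$
It follows that
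$$
\{\sup A_+-A_+(U)\}+\{\sup A_--A_-(U)\}\ge A_+(f_+)+A_-(f_-)-2A(U)\ge4c_0s.\tag{14}
$$
All cell probabilities are bounded below, so the Kullback–Leibler divergence between the two samples is $O(ns^2)$. Le Cam's two-point argument with $s\asymp n^{-1/2}$ gives the lower bound.

For Proposition 1, take the positive perturbation as the truth and the negative one as the pilot. The pilot error is a constant multiple of $s$. A plug-in maximizer makes the second term of (14) zero, so its regret is at least $2c_0s$.

*The term $n^{-2\beta/(2\beta+p)}$.* Use Example 1 with uniform covariates. Divide $[0,1]^p$ into cubes of side $h\asymp n^{-1/(2\beta+p)}$ and centres $x^{(j)}$. For signs $\sigma_j$, put
$$
\eta_\sigma(x)=\frac14+\frac{x_1}2+ch^\beta\sum_j\sigma_j\,\varphi\{(x-x^{(j)})/h\},
$$
where $\varphi\ne0$ is smooth, supported in $(-1/2,1/2)^p$ and odd in its second coordinate. For small $c$ we have $\partial_1\eta_\sigma\in[1/4,3/4]$, because $\beta\ge1$. Thus $\eta_\sigma(X)$ has density between $4/3$ and $4$ on $[1/4,3/4]$, and the law belongs to $\mathcal P$ with $\kappa=4$.

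Changing a sign amounts to reflecting one cube. Hence the quantile function $\chi$ of $\eta_\sigma(X)$ does not depend on $\sigma$. It is 1-Lipschitz, and $\eta_\sigma=\chi\circ f_0$.

For a learned uniform score $U$, we have $A(U)=2E\{\eta_\sigma(X)(2U-1)\}$. Therefore $A(f_0)-A(U)$ is four times the expectation on the right of (2). The estimator $\hat\eta(x)=E\{\chi(U)\mid X=x\}$ consequently satisfies
$$
\|\hat\eta-\eta_\sigma\|_{L_1}^2\le(E|U-f_0|)^2\lesssim R(U).
$$
Sign vectors differing in one coordinate give samples with Kullback–Leibler divergence $O(nh^{2\beta+p})=O(1)$. Assouad's lemma yields $\sup_\sigma E\|\hat\eta-\eta_\sigma\|_{L_1}\gtrsim h^\beta$. By Jensen's inequality, $\sup_\sigma E\{R(U)\}\gtrsim h^{2\beta}$. ∎
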